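# Self-testing quantum state tomography with uncalibrated and noisy continuous measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tomography from continuous measurement records accommodates inefficient detectors and decoherence, but it requires a correct model of the apparatus. We show that, for generic measurements, it is enough that the model fits the data. Consider several subsystems, each monitored through operators that generate $\mathfrak{sl}(d,\mathbb C)$ as a real Lie algebra, as almost every pair does. If a black box with local diffusive detectors approximately reproduces the statistics of the record, then explicit local filters extract from it the modelled state, pure or mixed, with error $\varepsilon$ and up to flagged local transpositions. The Hilbert spaces of the box are arbitrary, and only a bound $\Lambda$ on its rates is assumed. The tolerated misfit, the success probability of the filters and the inverse number of trajectories are all $(\varepsilon/\Lambda)^{O(\Lambda)}$. There is no threshold on efficiency or decoherence. In particular, every entangled state can be certified with uncharacterized detectors and without a Bell violation. The filters cannot be replaced by deterministic operations. When the dimension is known, we also estimate the state and the measurement operators jointly from $N$ records, with error $N^{-1/2}$ up to logarithms, uniformly over all environments with bounded rates. The results are illustrated on the fluorescence of a qubit.

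## 1. Introduction

To reconstruct a quantum state, one has to know what was measured. Six *et al.* [1] showed how to obtain this knowledge from a model when the measurement is continuous, inefficient and accompanied by decoherence. The likelihood of $N$ records is proportional to
$$\prod_{n=1}^N \mathrm{Tr}\big(\rho E^{(n)}\big),$$
where $E^{(n)}$ is computed by running the adjoint quantum filter along record $n$. The resulting estimate and error bars are conditional on the model being right. Reference [1] observes some robustness to model errors on experimental data and leaves the estimation of the model aside. Yet efficiencies, measurement operators and noise are themselves calibrated on prepared states. One would like to know whether the records can vouch for the state and the apparatus together.

For general open systems they cannot. Input-output data determine a minimal model up to a similarity, which need not be unitary [2]. This is the gauge freedom of gate set tomography [3] and of Lindbladian learning [4], and models of larger dimension bring further ambiguities [5]. Uniqueness up to a unitary is known when the whole quantum output field is available [6]. With classical records, parameters can be fitted within a trusted family of models [7].

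Self-testing [8] dispenses with the model. Bell correlations identify every pure bipartite entangled state [9], but they require nearly ideal states and measurements, and some entangled states have a local model for all single measurements [10]. All entangled states can be certified with auxiliary, nearly perfect Bell pairs [11], or with trusted quantum inputs [12]. Other approaches assume a bound on the dimension [13]. To our knowledge, no existing scheme certifies arbitrary states in unbounded dimension with components that are all untrusted and arbitrarily noisy.

We prove here that diffusive measurements do so, under a bound on the rates. Our main result, Theorem 1, states that whenever a generic model fits the records, the state of that model can be extracted from the apparatus by local filtering. The apparatus may have any dimension, any detection efficiency and any internal dynamics within the bound. The transposition ambiguity in the statement is the usual one of self-testing with complex observables [14].

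The proof uses the fact that a diffusive record gives access to products of the non-unitary operators $e^{sL}$, where $L$ is a measurement operator. Conjugation by a long product turns an exponentially small change of a parameter into a change of order one on the modelled system. The other degrees of freedom of the box cannot follow so small a change, because their rates are bounded. This use of conjugation is borrowed from Mautner's lemma in representation theory [15], and we make it quantitative with a Bernstein-type inequality.

Section 2 describes the devices and what their records reveal. Section 3 contains the self-testing theorem and its proof. Section 4 gives a calibration-free estimator for a system of known dimension, and Section 5 returns to the fluorescence experiment of [1]. The technical proofs are in the appendices.

## 2. Continuous-time setting

### 2.1 Devices and records

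For an operator $A$, put $\mathcal M_A(X)=AX+XA^\dagger$. A *device* consists of:

- a separable Hilbert space and an initial state $\rho_0$;
- bounded operators $L_1,\dots,L_m$, called *probes*, into which the factors $\sqrt{\eta_\nu}$ due to the efficiencies are absorbed;
- a bounded generator $\mathcal L$, which remains of Lindblad form after the dissipators of the probes are subtracted.

With $\mathcal M_\nu=\mathcal M_{L_\nu}$, the conditional state and the record $y$ obey [16]
$$
\begin{aligned}
d\rho_t&=\mathcal L(\rho_t)\,dt+\sum_\nu\big(\mathcal M_\nu(\rho_t)-\mathrm{Tr}(\mathcal M_\nu(\rho_t))\,\rho_t\big)\,dW_\nu,\\
dy_\nu&=\mathrm{Tr}(\mathcal M_\nu(\rho_t))\,dt+dW_\nu .
\end{aligned}\tag{1}
$$
A drive $H$ whose amplitude is a recorded white noise is the special case $L_\nu=-iH$.

We fix a unit of time. A device has *rates at most* $\Lambda\ge1$ if $\|L_\nu\|\le\Lambda$ for all $\nu$ and $\|\mathcal L\|\le\Lambda$, the latter norm being induced by the trace norm.

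Take $h>0$, indices $\nu_1,\dots,\nu_k$ and real numbers $s_1,\dots,s_k$. Put $\Delta_j=y_{\nu_j}(jh)-y_{\nu_j}((j-1)h)$. Itô's formula gives the standard identity [7,16]
$$
\mathbb E\exp\sum_{j=1}^k\Big(\frac{s_j\Delta_j}{h}-\frac{s_j^2}{2h}\Big)=Z(h):=\mathrm{Tr}\Big(e^{h\mathcal L+s_k\mathcal M_{\nu_k}}\cdots e^{h\mathcal L+s_1\mathcal M_{\nu_1}}(\rho_0)\Big).\tag{2}
$$

### 2.2 Rich probes

Probes on $\mathbb C^d$, $d\ge2$, are called *rich* if the real Lie algebra $\mathfrak g$ that they generate contains $\mathfrak{sl}(d,\mathbb C)$. This property does not depend on the efficiencies, as long as they are nonzero, nor on $\mathcal L$.

Almost every pair is rich. Generically, $L_1$ is diagonalizable, and its eigenvalue differences $l_a-l_b$, $a\ne b$, are nonreal, distinct and pairwise nonconjugate. Moreover, $L_2$ has no zero entry in the eigenbasis. A real polynomial $P$ with $P(0)=0$ can take arbitrary complex values at these differences. Hence the elements $P(\mathrm{ad}\,L_1)L_2$ of $\mathfrak g$ include all complex multiples of the off-diagonal matrix units $E_{ab}$, which generate $\mathfrak{sl}(d,\mathbb C)$.

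A *word of length* $k$ is a list $f$ of indices $\nu_j$ and exponents $s_j\in[-1,1]$, $1\le j\le k$. It can be evaluated on the probes of any device:
$$f(L)=e^{s_kL_{\nu_k}}\cdots e^{s_1L_{\nu_1}}.$$

**Lemma 1.** *Let the probes be rich. Every element of $SL(d,\mathbb C)$ equals $f(L)$ for some word $f$. If $g(p)\in SL(d,\mathbb C)$ is real-analytic in $p$ and $g(0)=I$, then $g(p)=f_p(L)$ near $p=0$, for words $f_p$ with fixed indices and real-analytic exponents.*

### 2.3 What the record reveals

At $h=0$, the generator disappears from (2) and $Z(0)=\mathrm{Tr}(f(L)\rho_0f(L)^\dagger)$. This value can be reached by analytic continuation from time bins of order one.

**Lemma 2.** *There is a universal $\omega\in(0,1)$ with the following property. Consider two devices with rates at most $\Lambda$, a word of length $k$, and the corresponding functions $Z,Z'$. Then*
$$
|Z(0)-Z'(0)|\le 2e^{4\Lambda k}\max_{1/2\le h\le1}|Z(h)-Z'(h)|^{\omega}.\tag{3}
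$$
*For $1/2\le h\le 1$, the random variable in (2) has second moment at most $e^{7\Lambda k}$. If the laws of the two records on $[0,k]$ are within total variation distance $\delta$, the maximum of $|Z-Z'|$ on $[1/2,1]$ is at most $2e^{4\Lambda k}\sqrt\delta$.*

Both lemmas are proved in Appendix A.

## 3. Tomography with an untrusted device

### 3.1 Self-testing of the state

The *reference* is the model believed by the experimenter. It is a device on $\mathbb C^{d_1}\otimes\cdots\otimes\mathbb C^{d_n}\otimes\mathcal E$, where $\mathcal E$ is any environment. Each probe acts on one of the $n$ sites, and the probes of each site are rich. We write $\rho$ for the initial reduced state of the sites.

The *box* is the actual apparatus. It is a device on $\mathcal K_1\otimes\cdots\otimes\mathcal K_n\otimes\mathcal F$, with initial state $\rho'$, in which each probe $L'_\nu$ acts on the site that carries $L_\nu$. The spaces are arbitrary, the probes need not be rich or Hermitian, and $\mathcal L'$ may couple all the factors.

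A *local filter* is a contraction $F_i:\mathcal K_i\to\mathbb C^{d_i}\otimes\mathbb C^2\otimes\mathcal K_i$, regarded as the Kraus operator of a successful outcome. When all the filters succeed, we measure the flags $\mathbb C^2$, obtain $\alpha\in\{+,-\}^n$, and keep only the registers $\mathbb C^{d_i}$. This yields positive operators $\tau_\alpha$ whose traces sum to one. Let $T_\alpha$ be the transposition of the sites with $\alpha_i=-$.

**Theorem 1.** *There is a constant $C$, depending only on the reference probes, such that the following holds. Let $\Lambda\ge1$, $0<\varepsilon\le1/2$ and*
$$\delta=(\varepsilon/\Lambda)^{C\Lambda},\qquad T=C\log(\Lambda/\varepsilon).$$
*Suppose that the reference and the box have rates at most $\Lambda$.*

1. *If the laws of their records on $[0,T]$ are within total variation distance $\delta$, there are local filters that jointly succeed on $\rho'$ with probability at least $\delta$ and give*
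$$
\Big\|\sum_\alpha T_\alpha(\tau_\alpha)-\rho\Big\|_1\le\varepsilon.\tag{4}
$$
*The filters depend only on the probes, $\varepsilon$ and $\Lambda$.*

2. *There is a test on $\lceil1/\delta\rceil$ independent records that the reference passes with probability at least $0.99$. Every box that passes it with probability greater than $0.01$ satisfies the conclusion of part 1.*

Local filters and local transpositions preserve separability, which gives the following consequence.

**Corollary.** *If $\rho$ is at trace-norm distance more than $\varepsilon$ from the fully separable states, then the initial state of the sites of any such box is entangled.*

Thus every entangled state is certified from finitely many records, at any nonzero efficiency and under any bounded decoherence. Some bound on the rates is needed, since a box could otherwise start in a product state and prepare $\rho$ almost instantly.

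Because the filters do not depend on the state, the same ones serve for all preparations that pass the test. This includes the states at later times, tested on the later part of the record as in [1]. For a single site, this universality is the whole content of (4); Section 4 says more about that case.

The transpositions can be ignored when $n=2$ and $\rho$ is the standard maximally entangled state of two $d$-level systems. Indeed, $\rho^T=\rho$, and the partial transpose of $\rho$ has norm $1/d\le1/2$. Let $w$ be the probability of unequal flags and $\phi=\mathrm{Tr}(\rho(\tau_{++}+\tau_{--}))$. Then (4) gives $1-\varepsilon/2\le\phi+w/2$, while $\phi\le1-w$. Hence $w\le\varepsilon$ and
$$
\mathrm{Tr}\Big(\rho\sum_\alpha\tau_\alpha\Big)\ge1-\varepsilon.\tag{5}
$$

The probabilistic nature of the filters is unavoidable. Appendix D constructs a box that reproduces such a reference exactly, and from which no deterministic local operation achieves (5) for small $\varepsilon$.

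### 3.2 Construction of the filters

From here on, $C$ denotes constants that depend only on the reference probes and may change from line to line. Fix a site and drop its label.

Let $p=(z,b)$, with $z=(z_2,\dots,z_d)\in\mathbb C^{d-1}$ and $b\in\mathbb C$. We regard $p$ as a point of $\mathbb R^{2d}$, and holomorphic extensions in $p$ refer to $\mathbb C^{2d}\supset\mathbb R^{2d}$. Put
$$
G_+(z)=I+\sum_{j\ge2}z_jE_{1j},\qquad G_-(b)=I+bE_{21}.
$$
The first row of $G_+(z)G_-(b)$ is
$$v(p)=(1+z_2b,\ z_2,\dots,z_d).$$

For a large integer $q$, put $R=e^q$ and $D=\mathrm{diag}(R^{1/d-1},R^{1/d},\dots,R^{1/d})\in SL(d,\mathbb C)$. Then $D^{-1}G_+(z/R)D=G_+(z)$ and $DG_-(b/R)D^{-1}=G_-(b)$. Therefore
$$
\begin{aligned}
W(p)&:=R^{2/d-2}\,D^{-3}\,G_+(z/R)\,D^2\,G_-(b/R)\,D^{-1}\\
&=\mathrm{diag}(1,R^{-2},\dots,R^{-2})\,G_+(z)\,G_-(b).
\end{aligned}\tag{6}
$$
For $|p|<R$, this gives
$$
\|W(p)-e_1v(p)^T\|\le2/R.\tag{7}
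$$

By Lemma 1, $D$ is the $q$-th power of a fixed word. The factors $G_+(z/R)$ and $G_-(b/R)$ are words with analytic exponents for $|p|<r:=r_0R$. We choose the constant $r_0\in(0,1]$, common to all sites, so small that these exponents extend holomorphically to the complex ball of radius $r$, with modulus at most one and bounded derivatives.

The first line of (6) is thus a scalar times a word of length at most $Cq$. Let $W'(p)$ be the same scalar times the same word evaluated on the probes of the box. It is holomorphic on the complex ball of radius $r$, where
$$\|W'(p)\|\le e^{C\Lambda q}.$$

Let $\mathcal V$ be the finite set of vectors of $\mathbb C^d$ with all entries in $\{\pm1,\pm i,\pm2,\pm2i\}$. Each $v\in\mathcal V$ equals $v(p_v)$ for $p_v=(v_2,\dots,v_d,(v_1-1)/v_2)$. Averages over $\mathcal V$ satisfy $\langle\bar v_jv_k\rangle=\frac52\delta_{jk}$ and $\langle v_jv_k\rangle=0$. Define
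$$
F_j^+=\tfrac25\big\langle\bar v_j\,W'(p_v)\big\rangle,\qquad F_j^-=\tfrac25\big\langle v_j\,W'(p_v)\big\rangle.\tag{8}
$$
The filter is $\sum_{j,\pm}|j\rangle|\pm\rangle\otimes F_j^\pm$, divided by an upper bound $e^{C\Lambda q}$ on its norm.

### 3.3 Linearity in the box

In the reference, $W(p)$ is almost linear in $v(p)$, by (7). The next lemma shows that a bound on norms forces the same behaviour in the box, up to complex conjugation.

**Lemma 3.** *There is a constant $C_d$ with the following property. Let $\ell\ge1$ and $r\ge C_d\ell^2$. Let $\xi$ be a holomorphic function from the ball of radius $r$ in $\mathbb C^{2d}$ to a Hilbert space. Assume that $\|\xi\|\le e^\ell$ on this ball and that*
$$\|\xi(p)\|\le|v(p)|+1/r$$
*at its real points. Then there is a real-linear map $A$ on $\mathbb C^d$ such that*
$$\|\xi(p_v)-A(v)\|\le C_d\,\ell^3r^{-1/4}\qquad(v\in\mathcal V).$$

The proof is in Appendix B. The dimension of the Hilbert space plays no role.

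### 3.4 Proof of Theorem 1

Take $q=\lceil C_1\log(\Lambda/\varepsilon)\rceil$, with $C_1$ a large constant, and put $\varepsilon_1=(\Lambda q)^3e^{-q/4}$. Increasing $C_1$ makes $\varepsilon_1/\varepsilon$ as small as we wish, uniformly in $\Lambda$ and $\varepsilon$. Let $\Omega=\sqrt{\rho'}$, regarded as a Hilbert–Schmidt vector, so that $\|B\Omega\|^2=\mathrm{Tr}(B\rho'B^\dagger)$.

*Norms.* The product over the sites of the words in (6) has length at most $Cq$. If the constant in the theorem is large enough, Lemma 2 gives
$$
\Big|\,\big\|\textstyle\bigotimes_iW'_i(p_i)\,\Omega\big\|^2-\mathrm{Tr}\big(\bigotimes_iW_i(p_i)\,\rho\,\bigotimes_iW_i(p_i)^\dagger\big)\Big|\le R^{-2}\tag{9}
$$
for all real $p_i$ with $|p_i|<r$. This is the only use of the hypothesis on the records. Together with (7), it implies
$$
\big\|\textstyle\bigotimes_iW_i'(p_i)\,\Omega\big\|\le\prod_i\big(|v(p_i)|+2/R\big)+1/R.\tag{10}
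$$

*Linearization.* For $v\in\mathcal V_i$, put
$$\widehat W_i(v)=\sum_j\big(v_jF^+_{i,j}+\bar v_jF^-_{i,j}\big).$$
By (8), this is a linear combination, with bounded coefficients, of the operators $W_i'(p_u)$, $u\in\mathcal V_i$.

Fix $v_i\in\mathcal V_i$ at every site. For a site $a$, consider the vector
$$
\zeta=\bigotimes_{i<a}\widehat W_i(v_i)\bigotimes_{i>a}W'_i(p_{v_i})\,\Omega .
$$
By (10), $\|W'_a(p)\zeta\|\le C(|v(p)|+1/r)$ at real points of the ball. At complex points, this norm is at most $e^{C\Lambda q}$. Lemma 3 therefore applies to $W_a'(p)\zeta/C$, with $\ell=C\Lambda q$.

It shows that $v\mapsto W_a'(p_v)\zeta$ is within $C\varepsilon_1$ of a real-linear map on $\mathcal V_a$. The averages (8) recover the coefficients of any real-linear map exactly. Hence
$$\|W'_a(p_{v_a})\zeta-\widehat W_a(v_a)\zeta\|\le C\varepsilon_1.$$
Summing over $a$ gives
$$
\big\|\textstyle\bigotimes_iW_i'(p_{v_i})\,\Omega-\bigotimes_i\widehat W_i(v_i)\,\Omega\big\|\le C\varepsilon_1.
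$$
With $v=\bigotimes_i v_i$, equations (7) and (9) now yield
$$
\big\|\textstyle\bigotimes_i\widehat W_i(v_i)\,\Omega\big\|^2=v^T\rho\,\bar v+O(\varepsilon_1).\tag{11}
$$

*Identification of the output.* For a multi-index $j$, put $F_j^\alpha=\bigotimes_iF^{\alpha_i}_{i,j_i}$. The unnormalized outputs of the filters are the matrices
$$(\tilde\tau_\alpha)_{jk}=\mathrm{Tr}\big(F_j^\alpha\rho'F_k^{\alpha\dagger}\big).$$

Average (11) over the multiplication of each $v_i$ by an independent fourth root of unity. The term $v^T\rho\,\bar v$ is unchanged. On the left, the cross terms between different flags vanish, and the term with flag $\alpha$ equals $v^TT_\alpha(\tilde\tau_\alpha)\,\bar v$. Thus
$$
v^T\Big(\sum_\alpha T_\alpha(\tilde\tau_\alpha)-\rho\Big)\bar v=O(\varepsilon_1).
$$

A Hermitian form that vanishes on $\mathcal V$ is zero: the phases of the entries separate its off-diagonal coefficients, and their two moduli separate the diagonal ones. The matrices $\bar vv^T$ therefore span all Hermitian matrices, at each site and hence on the product. It follows that
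$$\Big\|\sum_\alpha T_\alpha(\tilde\tau_\alpha)-\rho\Big\|_1\le C\varepsilon_1.$$
In particular, the traces of the $\tilde\tau_\alpha$ sum to $1+O(\varepsilon_1)$. Normalization gives (4) for $C_1$ large. The success probability is at least $e^{-C\Lambda q}$, which proves part 1.

*The test.* By (3), inequality (9) holds as soon as $|Z-Z'|\le\beta:=e^{-C_2\Lambda q}$ for all $h\in[1/2,1]$ and all the words above, where $C_2$ is a suitable constant. These conditions are indexed by the boundedly many real parameters $(h,p_1,\dots,p_n)$, in which $Z$ and $Z'$ are $e^{C\Lambda q}$-Lipschitz. It is therefore enough to have $|Z-Z'|\le\beta/2$ on a grid of $e^{C\Lambda q}$ points.

The test accepts if, at each grid point, the empirical mean of the variable in (2) is within $\beta/4$ of the reference value $Z$. By Lemma 2, Chebyshev's inequality and a union bound, $e^{C\Lambda q}$ records bring all the empirical means within $\beta/4$ of their expectations with probability at least $0.99$. So the reference passes with this probability. A box that passes with probability greater than $0.01$ must satisfy $|Z-Z'|\le\beta/2$ on the grid. This proves part 2. ∎

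## 4. Adaptation to a system of known dimension

Suppose now that the probes are known to act on a $d$-level system, but that nothing else is calibrated. The system may be coupled to an unknown environment of any dimension, and may be initially correlated with it. Its reduced dynamics is then in general not Markovian.

Adding an imaginary constant to $L_\nu$ does not change $\mathcal M_\nu$, so we take $\mathrm{Tr}\,L_\nu$ real. Define
$$
\mathrm{dist}\big((L',\rho'),(L,\rho)\big)^2=\min_U\Big(\|U\rho'U^{-1}-\rho\|_2^2+\sum_\nu\|UL'_\nu U^{-1}-L_\nu\|_2^2\Big),
$$
where $U$ ranges over unitary and antiunitary operators. No record can distinguish devices related by such a $U$.

**Theorem 2.** *Given $d$, $\Lambda$ and $T>0$, there is an estimator $(\widehat L,\widehat\rho)$, computed from $N\ge3$ independent records on $[0,T]$, with the following property. For every device on $\mathbb C^d\otimes\mathcal E$ with rates at most $\Lambda$ and probes $L_\nu\otimes I$, where the $L_\nu$ are rich, the initial reduced state $\rho$ satisfies*
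$$
\mathbb E\;\mathrm{dist}\big((\widehat L,\widehat\rho),(L,\rho)\big)\le K\,\frac{(\log N)^{4d^2}}{\sqrt N}.
$$
*The constant $K$ depends only on $L$, $\Lambda$ and $T$. It does not depend on the state, on the environment or on $\mathcal L$.*

The exponent $1/2$ is the best possible even for a calibrated device. The estimator extrapolates the correlation functions of the signals to coinciding times, where $\mathcal L$ drops out, and then fits the probes and the state to these limits. The proof is in Appendix C.

## 5. Illustration for a qubit with heterodyne detection of its fluorescence

In the superconducting-qubit experiment analysed in [1], the probes are
$$L_1=\sqrt{\eta/2T_1}\;\sigma_-,\qquad L_2=iL_1,\qquad\eta=0.24,$$
and $\mathcal L$ consists of relaxation and dephasing. These probes are not rich, and the conclusions of both theorems fail for them.

This is the familiar equivalence between loss and damping. Let $\mathcal A$ be the amplitude damping channel with survival probability $\eta$. It commutes with $\mathcal L$ and satisfies $\mathcal M_\nu\mathcal A=\sqrt\eta\,\mathcal A\mathcal M_\nu$. Hence $\rho$ observed with efficiency $\eta$ gives exactly the same records as $\mathcal A(\rho)$ observed with a perfect detector.

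For example, take two such qubits in the entangled state $\frac12|\psi^-\rangle\langle\psi^-|+\frac18I$. After damping, the populations of $|ee\rangle$ and $|gg\rangle$ are $0.0072$ and $0.7672$, and the only coherence has modulus $0.06$. Since $0.06^2<0.0072\times0.7672$, the damped state has a positive partial transpose and is separable. The records cannot tell the two states apart.

Now add to each qubit a Rabi drive whose amplitude is a recorded white noise, so that there is a third probe $L_3=-i\gamma\sigma_x$ with any $\gamma\neq0$. The Lie algebra contains $\mathbb C\sigma_-$. Commutators with $L_3$ give $\mathbb C\sigma_z$ and then $\mathbb C\sigma_y$, so the probes are rich.

With this drive, Theorem 2 determines the state of a qubit and the measurement operators without any prior calibration. Theorem 1 certifies the entanglement of the state above at the same 24% efficiency, without assuming that the emitters are two-level systems or that the drive is the intended one.

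## 6. Concluding remarks

For rich diffusive measurements, agreement between a model and the records is sufficient evidence that the modelled state is present, up to local filtering and transposition. A bound on the rates replaces the assumptions on dimension and calibration. Inefficiency and decoherence affect the required amount of data, but they create no threshold.

The results assume the form (1), with white detection noise, local probes and independent repetitions. They do not cover photon counting or unbounded operators. The cost in Theorem 1 is polynomial in $1/\varepsilon$, but its exponent grows with $\Lambda$ and depends on the probes, and we have not tried to make it practical. We do not know whether an exponential dependence on $\Lambda$ is necessary.

## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1.** Let $G\supset SL(d,\mathbb C)$ be the connected Lie group with Lie algebra $\mathfrak g$. Consider the real span of the operators $gL_\nu g^{-1}$, where $g$ ranges over the values of words. It lies in $\mathfrak g$, contains the $L_\nu$, and is invariant under each $\mathrm{ad}\,L_\nu$. Hence it equals $\mathfrak g$.

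Choose a basis of the form $g_jL_{\nu_j}g_j^{-1}$. By the inverse function theorem, the map
$$s\mapsto\prod_jg_j\,e^{s_jL_{\nu_j}}g_j^{-1}$$
is an analytic chart of $G$ at the identity. This gives the second assertion. The first follows because a neighbourhood of the identity generates $G$. ∎

**Lemma 2.** The function $Z$ is entire, and $|Z(h)|\le e^{\Lambda k(|h|+2)}$. Apply the two-constants theorem [17] to $Z-Z'$ in the domain $\{|h|<2\}\setminus[1/2,1]$. This gives (3), where $\omega$ is the harmonic measure of the slit seen from $0$.

Let $X$ be the variable in (2). Its square is $\exp(\sum_js_j^2/h)$ times the same variable with the $s_j$ doubled. For $1/2\le h\le1$, therefore,
$$\mathbb EX^2\le e^{2k}e^{5\Lambda k}\le e^{7\Lambda k}.$$
If $P$ and $P'$ are the two laws, the Cauchy–Schwarz inequality gives
$$|Z-Z'|\le\int X\,d|P-P'|\le(2e^{7\Lambda k})^{1/2}(2\delta)^{1/2}.$$
This proves the last assertion. ∎

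## Appendix B. Proof of Lemma 3

In this appendix, constants depend only on $d$.

*An estimate in one variable.* Let $g$ be holomorphic on the unit disc, with $\|g\|\le e^\ell$ there and $\|g\|\le\mu$ on the real diameter, where $\mu\ge1$. In each half-disc, the harmonic measure of the semicircle seen from $u$ is
$$\frac2\pi\arctan\frac{2|\mathrm{Im}\,u|}{1-|u|^2}.$$
For $|u|\le1/2$ this is at most $2|u|$. Since $\log\|g\|$ is subharmonic, $\|g(u)\|\le e\mu$ for $|u|\le1/(2\ell)$. By Cauchy's inequalities, the $k$-th Taylor coefficient of $g$ has norm at most $e\mu(2\ell)^k$.

*The Taylor expansion of $\xi$.* Write $\xi=\sum_k\xi_k$, with $\xi_k$ homogeneous of degree $k$. For real $p\ne0$, apply the preceding estimate to $g(u)=\xi(urp/|p|)$. This gives
$$
\|\xi_k(p)\|\le e\mu\,(2\ell|p|/r)^k,
$$
where $\mu$ bounds $|v|+1/r$ on the real diameter through $p$. Put $a=z_2$. From the formula for $v(p)$, we may take:

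- $\mu=Cr^2$ for every $p$;
- $\mu=Cr$ if $b=0$ or $a=0$;
- $\mu=2$ if $z=0$.

The first choice bounds the sum of the terms with $k\ge3$ by $C\ell^3|p|^3/r$, provided $|p|\le r/(4\ell)$.

The second bounds $\xi_2$ by $C\ell^2|p|^2/r$ on the two subspaces $b=0$ and $a=0$. A quadratic monomial survives on one of these subspaces unless it contains both a coordinate of $a$ and a coordinate of $b$. By polarization, all monomials that survive have coefficients $O(\ell^2/r)$. The second choice also gives $\|\xi_1(z,0)\|\le C\ell|z|$.

The third gives $\|\xi_1(0,b)\|\le C\ell|b|/r$.

Consequently there are vectors $A_1,\dots,A_4$ such that, for real $|p|\le r/(4\ell)$,
$$
\xi(p)=\xi_0+\xi_1(z,0)+ab\,A_1+\bar a\bar b\,A_2+\bar ab\,A_3+a\bar b\,A_4+O\big(\ell^3(1+|p|)^3/r\big).\tag{12}
$$

*Points where $v$ is small.* Take $a=r^{-1/4}e^{i\theta}$, $b=-1/a$ and $z_j=0$ for $j\ge3$. Then $|p|\le2r^{1/4}\le r/(4\ell)$ and $|v(p)|=r^{-1/4}$. The hypothesis of the lemma and (12) give, for every $\theta$,
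$$
\big\|\xi_0-A_1-A_2-e^{-2i\theta}A_3-e^{2i\theta}A_4\big\|\le C\ell^3r^{-1/4}.
$$
Taking Fourier coefficients in $\theta$, we see that $\xi_0-A_1-A_2$, $A_3$ and $A_4$ each satisfy this bound.

The points $p_v$, $v\in\mathcal V$, are bounded, and $v_1=1+ab$ at these points. So (12) proves the lemma with
$$A(v)=v_1A_1+\bar v_1A_2+\xi_1\big((v_2,\dots,v_d),0\big).$$
∎

## Appendix C. Proof of Theorem 2

For $w=(\nu_1,\dots,\nu_k)$, put $\mathcal M_w=\mathcal M_{\nu_k}\cdots\mathcal M_{\nu_1}$ and $c_w(L,\rho)=\mathrm{Tr}(\mathcal M_w(\rho))$. Let $c(L,\rho)$ be the vector of these numbers for $k\le2d^2$. Let $\mathcal X$ be the compact set of pairs $(L',\rho')$ on $\mathbb C^d$ with $\|L'_\nu\|\le\Lambda$ and real traces.

We use two standard facts about families of the form $w\mapsto\varphi(B_{\nu_k}\cdots B_{\nu_1}x)$ on a space of dimension $s$ [18]; see [2] for their use in quantum identification.

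- Such a family vanishes identically if it vanishes for $k<s$.
- If the vectors $B_wx$ span the space and the forms $\varphi B_w$ span its dual, then every other realization of the family in dimension $s$ is similar to this one.

The map $A\mapsto\mathcal M_A$ is a homomorphism of real Lie algebras, with kernel $i\mathbb RI$. For rich probes, the complex algebra generated by the $\mathcal M_\nu$ contains the left and right multiplications by $\mathfrak{sl}(d,\mathbb C)$, because $\mathcal M_A-i\mathcal M_{iA}$ is left multiplication by $2A$. Hence the $\mathcal M_\nu$ generate all linear maps on Hermitian matrices, and the spanning conditions hold for every $\rho$.

*Uniqueness.* Suppose that $c(L',\rho')=c(L,\rho)$. By the two facts, there is an invertible map $\Gamma$ on Hermitian matrices such that
$$\Gamma\mathcal M'_\nu=\mathcal M_\nu\Gamma,\qquad\Gamma(\rho')=\rho,\qquad\mathrm{Tr}\circ\Gamma=\mathrm{Tr}.$$
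Comparing the dimensions of the derived Lie algebras shows that the $L'_\nu$ are rich too.

For $X\ge0$ and any word $f$,
$$\mathrm{Tr}\big(f(L)\Gamma(X)f(L)^\dagger\big)=\mathrm{Tr}\big(f(L')Xf(L')^\dagger\big)\ge0.$$
By Lemma 1, multiples of the $f(L)$ approximate every matrix of rank one, so $\Gamma(X)\ge0$. The same argument applies to $\Gamma^{-1}$.

A linear bijection of the set of density matrices is a unitary or antiunitary conjugation (Kadison's theorem [19]). Since the traces of the probes are real, it follows that $\mathrm{dist}((L',\rho'),(L,\rho))=0$.

*Stability.* We claim that, uniformly in $\rho$ and in $(L',\rho')\in\mathcal X$,
$$
\mathrm{dist}\big((L',\rho'),(L,\rho)\big)\le K\,|c(L',\rho')-c(L,\rho)|.\tag{13}
$$
Otherwise, there is a sequence along which the right-hand difference is negligible compared with the distance. By compactness and uniqueness, the distance tends to zero along a subsequence, and we may assume that the states $\rho$ converge.

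Choose each $(L',\rho')$ to be the point of its orbit closest to $(L,\rho)$. A subsequence of the normalized differences converges to a unit vector $(\dot L,\dot\rho)$. This vector is orthogonal to $([A,L],[A,\rho])$ for every skew-Hermitian $A$. The derivative of $c_w$ in this direction vanishes for $k\le2d^2$. These derivatives have a block-triangular realization of dimension $2d^2$, so they vanish for all $w$.

Define a linear map $\Theta$ by sending $\mathcal M_w(\rho)$ to its derivative in the direction $(\dot L,\dot\rho)$. It is well defined: if a combination of the $\mathcal M_w(\rho)$ is zero, its derivative is annihilated by all the forms $\mathrm{Tr}\circ\mathcal M_u$, and is therefore zero. By construction,
$$[\Theta,\mathcal M_\nu]=\mathcal M_{\dot L_\nu},\qquad\Theta(\rho)=\dot\rho,\qquad\mathrm{Tr}\circ\Theta=0.$$

By the Jacobi identity, $\mathrm{ad}\,\Theta$ induces a derivation of the real semisimple Lie algebra $\mathfrak{sl}(d,\mathbb C)$. This derivation is inner. So $\Theta$ differs from some $\mathcal M_A$ by a map commuting with all of $\mathcal M_{\mathfrak{sl}(d,\mathbb C)}$. That map is a real scalar, which we absorb into $A$.

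The condition $\mathrm{Tr}\circ\Theta=0$ makes $A$ skew-Hermitian. Hence $(\dot L,\dot\rho)=([A,L],[A,\rho])$, a contradiction. This proves (13).

*Estimation of $c$.* Fix $w$ of length $k\le2d^2$, and let $0\le h\le h_0:=T/(2d^2)$. The product $Y(h)=\Delta_1\cdots\Delta_k$ has a bounded second moment, since each increment is a Gaussian variable plus a drift of size at most $2\Lambda h$. Differentiating (2) in the $s_j$ gives
$$
\mathbb EY(h)=\mathrm{Tr}\big(\mathcal B_{\nu_k}\cdots\mathcal B_{\nu_1}(\rho_0)\big),\qquad\mathcal B_\nu=\int_0^he^{(h-s)\mathcal L}\mathcal M_\nu e^{s\mathcal L}\,ds .
$$
This function of $h$ is entire and bounded by $(2\Lambda|h|e^{\Lambda|h|})^k$. Its $k$-th Taylor coefficient is $c_w(L,\rho)$, because the probes do not act on $\mathcal E$.

Let $J=\max(2d^2,\lceil\log N\rceil)$. By Cauchy's inequalities on the circle $|h|=eh_0$, the Taylor polynomial of degree $J$ approximates $\mathbb EY$ on $[0,h_0]$ within $K/N$.

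For polynomials $P$ of degree at most $J$, Markov's inequality gives
$$|P^{(k)}(0)|\le(2J^2/h_0)^k\max_{[0,h_0]}|P|.$$
By the Hahn–Banach and Carathéodory theorems, $P^{(k)}(0)/k!$ is therefore the integral of $P$ against a finitely supported signed measure on $[0,h_0]$, of total variation at most $(2J^2/h_0)^k$.

Let $\widehat c_w$ be the integral of the empirical mean of $Y(h)$ against this measure. Its root-mean-square error is at most $KJ^{2k}/\sqrt N$.

Finally, let $(\widehat L,\widehat\rho)$ minimize $|c(L',\rho')-\widehat c|$ over $\mathcal X$. Then $|c(\widehat L,\widehat\rho)-c(L,\rho)|\le2|\widehat c-c(L,\rho)|$, and (13) completes the proof. ∎

## Appendix D. Necessity of filtering

Take as reference two independently evolving $d$-level sites in the maximally entangled state $\rho$. Let the generator of the first site be $\mathcal L=\mathcal L_1+\gamma(\mathcal R_d-\mathrm{id})$. Here $\gamma>0$, $\mathcal R_d(X)=\mathrm{Tr}(X)I/d$, and $\mathcal L_1$ contains the dissipators of the probes.

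We replace this site by $\mathbb C^d\otimes\mathbb C^2$. For a nonzero traceless Hermitian $Q$ and small $s>0$, put
$$
S=(I+s\,Q\otimes\sigma_z)^{1/2},\qquad\Psi_s(X)=S\,(X\otimes I/2)\,S,\qquad L'_\nu=S\,(L_\nu\otimes I)\,S^{-1}.
$$
Then $\Psi_s$ is a channel and $\mathcal M_\nu'\Psi_s=\Psi_s\mathcal M_\nu$. The map $\Gamma_s(Y)=\mathrm{Tr}_{\mathbb C^2}(S^{-1}YS^{-1})$ is a left inverse of $\Psi_s$.

Set $\mathcal L'_0=\mathcal L_1\otimes\mathrm{id}+\gamma(\mathcal R_{2d}-\mathrm{id})$, so that $\mathcal L_0'\Psi_0=\Psi_0\mathcal L$, and define
$$\mathcal L'_s=\mathcal L'_0+(\Psi_s\mathcal L-\mathcal L'_0\Psi_s)\,\Gamma_s.$$
This generator preserves Hermiticity, annihilates the trace, and satisfies $\mathcal L'_s\Psi_s=\Psi_s\mathcal L$. At $s=0$, its unmonitored part has a positive definite Kossakowski matrix, so it defines a valid device for small $s$.

By (2), the box with initial state $\rho'=(\Psi_s\otimes\mathrm{id})(\rho)$ has exactly the records of the reference. However, the trace norm of the partial transpose of $\rho'$ is
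$$\frac1{2d}\sum_\pm\big(\mathrm{Tr}\sqrt{I\pm sQ}\,\big)^2<d.$$
Local channels do not increase this norm, and the overlap of a state with $\rho$ is at most its value divided by $d$. No deterministic local operation therefore achieves (5) for small $\varepsilon$. ∎
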